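# How much aperiodicity does the rolling horizon procedure need? Sharp thresholds for average-cost MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract:** On a periodic Markov decision process, the Rolling Horizon procedure can be suboptimal for arbitrarily long horizons. Della Vecchia, Di Marco and Jean-Marie repair it by replacing each transition matrix $P$ with $(1-\tau)I+\tau P$. We determine how small $1-\tau$ may be in terms of the horizon $n$. For $\tau_n\in[1/2,1]$, the modified procedure converges on every finite unichain model if and only if $(1-\tau_n)^{1/n}\to1$. It converges on every finite model if and only if $n(1-\tau_n)\to\infty$. On a fixed unichain model, a horizon of order $\log(1/(1-\tau))$ suffices, although the residual of Value Iteration may need order $1/(1-\tau)$ steps to become small. For nonnegative costs and $n(1-\tau)\to t$, we find the exact worst-case limiting ratio to the optimal cost, in terms of $t$ and the periods of the optimal recurrent classes.

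**Key-words:** Markov decision problems, Rolling horizon, Aperiodicity transformation, Lower bounds.

## 1 Introduction

### 1.1 Statement of the problem: the size of the aperiodicity transformation

Consider a Markov decision process with a finite state set $S$, finite action sets $A_s$ and costs $c(s,a)\ge0$. A problem with rewards $r$ takes this form with $c=\max r-r$. A decision rule $d$ has cost vector $c_d$, transition matrix $P_d$ and average cost $g^d=P_d^*c_d$, where $P_d^*$ is the Cesàro limit of the powers of $P_d$. Let $g^*$ be the optimal average cost. The model is *unichain* if every $P_d$ has a single recurrent class.

The Modified Rolling Horizon procedure (**MRH**) of Della Vecchia, Di Marco and Jean-Marie [2] runs Value Iteration (**VI**) with the matrices $P_{d,\tau}=(1-\tau)I+\tau P_d$:
$$v_0=0,\qquad v_{k+1}=\min_d\{c_d+P_{d,\tau}v_k\}.$$
Let $d_{k+1}$ attain the minimum. With horizon $n$, the procedure applies $d_n$ forever, at average cost $u_{n,\tau}=g^{d_n}$. The case $\tau=1$ is the ordinary Rolling Horizon procedure (**RH**). Throughout, $1/2\le\tau\le1$, and all statements hold for every way of breaking ties.

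It is proved in [2] that $u_{n,\tau}\to g^*$ for each fixed $\tau<1$, and an example there shows that this fails for $\tau=1$. Section 4.3 of [2] examines numerically how the oscillations of **VI** return as $\tau\to1$. This suggests two questions.

**Q1** How fast may $\tau_n$ tend to 1 if $u_{n,\tau_n}$ is still to converge to $g^*$?

**Q2** How much can be lost when the transformation is too weak, or absent?

Let $H(\tau)$ be the least horizon from which on **MRH** is optimal at all states. For a Poisson variable $X_t$ of mean $t$, put
$$\rho_p(t)=p\,\max_j\Pr[X_t\equiv j \pmod p].$$
For instance, $\rho_p(0)=p$ and $\rho_2(t)=1+e^{-2t}$. Our answers are as follows.

| | Unichain models | All models |
|---|---|---|
| Convergence on the whole class if and only if | $(1-\tau_n)^{1/n}\to1$ | $n(1-\tau_n)\to\infty$ |
| Worst order of $H(\tau)$ on a fixed model, as $\tau\to1$ | $\log\frac1{1-\tau}$ | $\frac1{1-\tau}$ |
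| Worst limiting ratio $u_{n,\tau}/g^*$ for $\tau=1$ | $p$ | $p$ |
| Worst limiting ratio for $n(1-\tau)\to t\in(0,\infty)$ | $1$ | $\rho_p(t)$ |

The last two rows are suprema of upper limits, over models with $g^*>0$ whose optimal recurrent classes, defined in Section 2, have period $p$.

Section 2 sets up the iteration. Section 3 treats unichain models and Section 4 general ones. Section 5 derives the thresholds, and gives a model where **RH** is always optimal but **MRH** is not. Section 6 concludes.

### 1.2 Literature review

The transformation is due to Schweitzer [11]. Schweitzer and Federgruen [12, 13] characterized the models on which **VI** converges from every initial vector, and proved that convergence is then geometric. Theorem 2 of [2] transfers this convergence to the rolling horizon policies.

The failure of these policies on periodic models goes back to Lanery [6]; see also the survey [3]. Müller and Grüne [9] describe the mechanism in predictive control: the controller waits in order to end its plan in a favourable phase, and so waits forever. Our lower bounds use this mechanism. Their new content is the size of the loss and its dependence on $\tau$. Other remedies are multi-step control [9] and linear discounting [14].

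Up to scaling, the transformed **VI** is a Krasnosel'skiĭ–Mann iteration. Building on Cominetti, Soto and Vaisman [1], Lee and Ryu [7] bound its residual and its policy loss by $O((n\tau(1-\tau))^{-1/2})$, after an initial phase. Zurek and Chen [15] obtain geometric bounds for $\tau=1/2$ in weakly communicating models, from an error bound for the optimality equation.

These results control the policy through the residual $v_{n+1}-v_n-g^*$. On the two-state cycle with costs 2 and 0, this residual has norm $(2\tau-1)^n$. That route therefore cannot give a horizon of smaller order than $1/(1-\tau)$ for periodic unichain models. The explicit rolling horizon bounds of Hernández-Lerma and Lasserre [4] assume an ergodicity condition which excludes periodicity.

We also use an error bound, that of Hoffman [5]. Deducing geometric convergence from such bounds is classical [8]. We apply it to periodic subsolutions of the optimality equation, and obtain a rate independent of $\tau$.

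## 2 The Value Iteration algorithm for the transformed model

Write $\varepsilon=1-\tau$ and $N=|S|$, and let $\|\cdot\|$ be the maximum norm. The symbols $C>0$ and $\theta\in(0,1)$ denote constants which may change from line to line. They depend on the model, but **not on $n$, $\tau$ or the tie-breaking**. A scalar added to a vector is added to each component.

Let $P_{sa}x$ be the expectation of $x$ at the next state, and let $Tx(s)=\min_a\{c(s,a)+P_{sa}x\}$. The vectors $x_n=\tau v_n$ satisfy
$$x_{n+1}=\varepsilon x_n+\tau Tx_n,$$
and $d_{n+1}$ attains the minimum in $Tx_n$. Put $\Delta_n=v_{n+1}-v_n=Tx_n-x_n$. Monotonicity and the definition of $d_{n+1}$ give
$$0\le\Delta_n\le\|c\|,\qquad \Delta_{n+1}\le P_{d_{n+1},\tau}\Delta_n,\qquad u_{n+1,\tau}=P^*_{d_{n+1}}\Delta_n. \tag{1}$$
Since $x_{n+1}=Tx_n-\varepsilon\Delta_n$ and $T$ is nonexpansive,
$$\|x_{n+k}-T^kx_n\|\le k\varepsilon\|c\|. \tag{2}$$

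**Optimality equations.** Call $a$ *conserving* at $s$ if $P_{sa}g^*=g^*(s)$, and let $B_s$ be the set of such actions. By [10, Section 9.1], we have $P_{sa}g^*\ge g^*(s)$ for all actions, and there is a vector $h$ such that
$$\ell(s,a):=c(s,a)+P_{sa}h-g^*(s)-h(s)$$
satisfies $\min_{a\in B_s}\ell(s,a)=0$. After adding a large multiple of $g^*$ to $h$, we also have
$$T(h+\lambda g^*)=h+(\lambda+1)g^*\qquad(\lambda\ge0). \tag{3}$$
For a rule $d$ with conserving actions,
$$g^d-g^*=P_d^*\ell_d. \tag{4}$$
Define $Uy(s)=\min_{a\in B_s}\{\ell(s,a)+P_{sa}y\}$. This operator is monotone and concave, and commutes with the addition of scalars.

**Optimal recurrent classes.** At its recurrent states, an optimal stationary policy, even a randomized one, uses only conserving actions with $\ell=0$. To see this, average first $P_{sa}g^*-g^*(s)$, and then $\ell(s,a)$, against a stationary law. Each average is zero and has nonnegative terms.

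As in [12], let $R^*$ be the set of states recurrent for some optimal decision rule. Fix an optimal randomized stationary policy $\pi$ whose set of recurrent states is $R^*$. One can construct it as follows. At $s\in R^*$, randomize over the actions of all optimal rules for which $s$ is recurrent. Elsewhere, choose a conserving action with $\ell=0$.

The recurrent classes $R_i$ of $\pi$ are the *optimal recurrent classes*. Let $p_i$ be their periods and $L$ the least common multiple of the $p_i$. Condition 1 of [2] says that $\pi$ can be chosen with $L=1$.

Let $\Pi$ be the matrix of $\pi$ on $R^*$, and put $\Pi_\tau=\varepsilon I+\tau\Pi$. Let $\mu_i$ be the stationary law of $R_i$, and $\mu$ the average of the $\mu_i$. These act on vectors through their restriction to $R^*$. We have
$$Uy\le\Pi y\quad\text{on }R^*. \tag{5}$$

For $s,s'\in R_i$, there is a residue $j$ such that
$$\Pi^k(s,s')=p_i\mu_i(s')\mathbf 1\{k\equiv j\ (\mathrm{mod}\ p_i)\}+O(\lambda^k),$$
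with $0<\lambda<1$. Also, $\Pi_\tau^k=\mathbb E\,\Pi^X$ for $X\sim\mathrm{Bin}(k,\tau)$, and $\mathbb E\lambda^X\le((1+\lambda)/2)^k$. Hence
$$\|(I-\Pi^L)\Pi_\tau^k\|\le C\theta^k,\qquad \Pi_\tau^k(s,s')\le\sigma_{p_i}(k)\,\mu_i(s')+C\theta^k, \tag{6}$$
where $\sigma_p(k)=p\max_j\Pr[\mathrm{Bin}(k,\tau)\equiv j\pmod p]$.

Finally, put $y_n=x_n-n\tau g^*-h$. Let $Q_n$ be the matrix $P_{d_{n+1},\tau}$ with its rows in $R^*$ replaced by zero.

**Lemma 1.** *We have $\|y_n\|\le\|h\|$. There is an $n_0$, independent of $\tau$, such that for $n\ge m\ge n_0$:*

*a) the rule $d_{n+1}$ is conserving and attains the minimum in $Uy_n$, and $y_{n+1}=\varepsilon y_n+\tau Uy_n$;*

*b) $\|Q_{n-1}\cdots Q_m\|\le C\theta^{n-m}$.*

*Proof.* By (3), the sequence $h+n\tau g^*$ is an orbit of the nonexpansive map $\varepsilon I+\tau T$. This bounds $y_n$. In $Tx_n(s)$, a nonconserving action carries the extra term $n\tau(P_{sa}g^*-g^*(s))$, while all other differences between actions are bounded. This proves a).

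For b), consider the model in which the states of $R^*$ are absorbing with cost 1, and the other states have actions $B_s$ and costs $\ell$. Every recurrent class of every rule in this model has positive average cost. Otherwise, by (4), we could complete the rule on that class to an optimal rule of the original model with a recurrent class outside $R^*$.

Applying (3) to this model gives $\gamma\in(0,1]$ and a vector $f$ with
$$\ell(s,a)+P_{sa}f\ge f(s)+\gamma\qquad(s\notin R^*,\ a\in B_s).$$
Choose constants $K,K'$ such that $V_n=y_n-f+K$ always lies between 1 and $K'$. By a), $V_{n+1}\ge Q_nV_n+\gamma/2$ outside $R^*$. Therefore $Q_nV_n\le(1-\gamma/(2K'))V_{n+1}$ everywhere. Iterating proves b). □

## 3 Convergence for unichain models

### 3.1 A convergence rate independent of the transformation

Let $\mathcal W$ be the set of families $w=(w_j)_{j\in\mathbb Z/L\mathbb Z}$ of vectors such that $w_{j+1}\le Uw_j$ for all $j$. Equivalently, all the slacks
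$$G_j(s,a)=\ell(s,a)+P_{sa}w_j-w_{j+1}(s),\qquad a\in B_s,$$
are nonnegative. Thus $\mathcal W$ is a polyhedron which contains 0 and does not depend on $\tau$. It is preserved by the addition of a scalar, and by the map
$$(\Phi w)_j=\varepsilon w_j+\tau w_{j+1}.$$

By (5), $\mu w_{j+1}\le\mu w_j$, and periodicity forces equality. Hence, for $w\in\mathcal W$,
$$\mu w_j=\mu w_0,\qquad G_j(s,a)=0\ \text{ if } s\in R^* \text{ and } \pi(a|s)>0. \tag{7}$$

We use Hoffman's theorem [5] in the following form. If a finite system of linear inequalities is solvable, then a point violating each inequality by at most $b$ is within $Cb$ of a solution, where $C$ depends only on the system.

**Proposition 1.** *For all $n\ge n_0$ and $\tau\in[1/2,1]$:*

*a) the vector $\xi_n=\Pi_\tau y_n-y_{n+1}$ satisfies $0\le\xi_n\le C\theta^n$ on $R^*$;*

*b) there is $w\in\mathcal W$ with $w_0\le y_n\le w_0+C\theta^n$ on $S$.*

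*Proof.* We show that the total future decrease of $\mu y_n$ is bounded by a weighted sum of its past decreases.

Extend the sequence by $y_n=y_0$ for $n<0$. For all $n\in\mathbb Z$, define $\xi_n$ as above and $\eta_n=y_{n+1}-\varepsilon y_n-\tau Uy_n$. For $n\ge n_0$, Lemma 1 and (5) give $\eta_n=0$ and $\xi_n\ge0$. Put
$$\alpha_n=\mu\xi_n=\mu y_n-\mu y_{n+1}\quad(n\ge n_0),\qquad \alpha_n=1\quad(n<n_0).$$
As $\mu$ is positive on $R^*$, we have $\|\xi_n\|+\|\eta_n\|\le C\alpha_n$ for all $n$.

Call a sequence $z$ *dominated* if, for some constants $C,\theta$,
$$\|z_n\|\le C\sum_{k\ge1}\theta^k\alpha_{n-k}\qquad(n\in\mathbb Z).$$
Sums of dominated sequences are dominated. If $z$ is dominated, so is $\sum_{k\ge0}\theta^k\|z_{n-k}\|$, with a larger rate. The sequence $\min(1,\theta^{n-n_0})$ is also dominated.

On bounded sequences, define the averaging operator
$$(Jz)_n=\sum_{k\ge1}\tau\varepsilon^{k-1}z_{n-k},$$
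with $0^0=1$. Since $\varepsilon\le1/2$, it preserves domination, and $J\xi$ and $J\eta$ are dominated. Solving the recurrences which define $\eta$ and $\xi$ gives
$$y=J(Uy+\eta/\tau)\ \text{ on }S,\qquad y=J(\Pi y-\xi/\tau)\ \text{ on }R^*. \tag{8}$$
Let $\delta=J^Ly-y$.

*Step 1: $\delta$ is dominated on $R^*$.* On this set,
$$y_n=\Pi_\tau^ky_{n-k}-\sum_{i=1}^k\Pi_\tau^{i-1}\xi_{n-i}.$$
Multiply by $I-\Pi^L$ and let $k\to\infty$. By (6), the sequence $(I-\Pi^L)y$ is dominated. Iterating the second identity in (8) gives
$$\delta=J^L(I-\Pi^L)y+\frac1\tau\sum_{j=1}^LJ^j\Pi^{j-1}\xi,$$
which is therefore dominated.

*Step 2: the positive part $\delta^+$ is dominated on $S$.* By concavity of $U$,
$$(J^Ly)_{n+1}\le\varepsilon(J^Ly)_n+\tau U\big((J^Ly)_n\big)+(J^L\eta)_n.$$
For $n\ge n_0$, subtract the recurrence for $y_{n+1}$ and use Lemma 1a). This gives $\delta_{n+1}\le P_{d_{n+1},\tau}\delta_n+(J^L\eta)_n$. Consequently,
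$$\delta_{n+1}\le Q_n\delta_n+\zeta_{n+1},\qquad \zeta_{n+1}=\|(J^L\eta)_n\|+\max_{R^*}|\delta_{n+1}|.$$
The sequence $\zeta$ is dominated by Step 1. By Lemma 1b),
$$\|\delta_n^+\|\le C\theta^{n-n_0}+C\sum_{m=n_0+1}^n\theta^{n-m}\zeta_m\qquad(n\ge n_0).$$
Since $\delta$ is bounded for $n<n_0$, the claim follows.

*Step 3: approximation by an element of $\mathcal W$.* Fix $\theta_1<1$ large enough that $b_n=\sum_{k\ge1}\theta_1^k\alpha_{n-k}$ satisfies
$$\|\delta_n^+\|+\sum_{j=1}^L\|(J^j\eta)_n\|\le Cb_n.$$
By (8) and concavity,
$$(J^jy)_n\le U\big((J^{j+1}y)_n\big)+Cb_n\qquad(0\le j<L).$$
Moreover, $(J^Ly)_n\le y_n+Cb_n$. Hence the periodic family defined by $\tilde w_{-j}=(J^jy)_n$, for $0\le j<L$, violates each inequality of $\mathcal W$ by at most $Cb_n$. Applying Hoffman's theorem and subtracting a scalar, we find $w\in\mathcal W$ with
$$w_0\le y_n\le w_0+C_1b_n. \tag{9}$$

*Step 4: geometric decay.* Let $n\ge n_0$. From $y_n\ge w_0$ we get $y_{n+1}\ge\varepsilon w_0+\tau Uw_0\ge(\Phi w)_0$. By induction, $y_{n+k}\ge(\Phi^kw)_0$. Thus $\mu y_{n+k}\ge\mu w_0$ by (7), and so
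$$\Gamma_n:=\sum_{k\ge n}\alpha_k\le\mu y_n-\mu w_0\le C_1b_n.$$
Since $\Gamma_{n+1}=\Gamma_n-\alpha_n$ and $b_{n+1}=\theta_1(b_n+\alpha_n)$,
$$\Gamma_{n+1}+b_{n+1}\le\Gamma_n+\theta_1b_n\le\Big(1-\frac{1-\theta_1}{1+C_1}\Big)(\Gamma_n+b_n).$$
Also $b_{n_0}=\theta_1/(1-\theta_1)$. Therefore $\alpha_n+b_n\le C\theta^n$. This proves a) and, by (9), b). □

### 3.2 Convergence results

**Theorem 1** (Logarithmic horizon). *In any model, for $1/2\le\tau<1$, $n\ge1$ and $s\in R^*$,*
$$0\le u_{n,\tau}(s)-g^*(s)\le\frac{C\theta^n}{(1-\tau)^{N(L-1)}}.$$
*If the model is unichain, this holds at all states, and $H(\tau)\le C\log\frac1{1-\tau}$.*

*Proof.* Let $K=L+N$ and $m=n-K$. We may assume $m\ge n_0$, since smaller horizons are absorbed in $C$. Take $w$ from Proposition 1b) at time $m$. Let $G_j$ be its slacks, and put
$$\bar G=\sum_{j=0}^{L-1}G_j,\qquad G^{(k)}=(\Phi^kG)_0,\qquad \kappa=\varepsilon^{L-1}.$$
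The map $\Phi^{L-1}$ gives every residue a weight of at least $\kappa$, and further averaging preserves this. Hence
$$0\le G^{(k)}\le\bar G\quad(k\ge0),\qquad G^{(k)}\ge\kappa\bar G\quad(k\ge L-1). \tag{10}$$

Let $e_k=y_{m+k}-(\Phi^kw)_0$. Then $0\le e_0\le C\theta^m$, and Lemma 1a) gives
$$e_{k+1}(s)=\varepsilon e_k(s)+\tau\min_{a\in B_s}\{G^{(k)}(s,a)+P_{sa}e_k\}. \tag{11}$$
In particular, $e_k\ge0$. The rule $d=d_n$ attains the minimum for $k=K-1$.

Call a set $Z\subseteq S$ *$z$-closed* if each of its states has a conserving action with $\bar G\le z$ and with all successors in $Z$. Let $F(s)$ be the least $z\ge0$ such that $s$ lies in a $z$-closed set. By (7), $F=0$ on $R^*$. Using these actions in (11) gives
$$e_K(s)\le C\theta^m+KF(s). \tag{12}$$

We also need a reverse inequality. Let $q$ be half the smallest positive transition probability, and fix $z\ge0$. Put $Z_0=S$. Let $Z_{i+1}$ be the set of states having a conserving action with $\bar G\le z$ and all successors in $Z_i$. These sets decrease, so $Z_N=Z_{N+1}$ is $z$-closed. We claim that
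$$k\ge L-1+i\ \text{ and }\ e_k(s)\le q^i\kappa z\quad\Longrightarrow\quad s\in Z_i.$$
This is clear for $i=0$. For $i\ge1$, take the action $a$ attaining the minimum in the formula for $e_k(s)$. By (10) and (11), $\bar G(s,a)\le z$, and each successor $s'$ has $e_{k-1}(s')\le q^{i-1}\kappa z$. The claim follows by induction. Taking $i=N$ gives
$$e_{K-1}\ge q^N\kappa F. \tag{13}$$

Now let $s'$ be a successor of any state $s$ under $d$. By (10), (11) and (13),
$$e_K(s)\ge\tfrac12\kappa\,\bar G(s,d(s))+q^{N+1}\kappa F(s').$$
Together with (12), this gives a constant $C_2\ge1$ such that
$$\max\{\bar G(s,d(s)),F(s')\}\le\frac{C_2}{\kappa}\max\{\theta^m,F(s)\}.$$
Every state reachable from $R^*$ under $d$ is reachable in at most $N-1$ steps. At all these states, therefore, $\bar G_d\le(C_2/\kappa)^N\theta^m$.

Finally, $\bar G_d=L\ell_d+(P_d-I)\sum_jw_j$. By (4), $g^d-g^*=P_d^*\bar G_d/L$, and the bound follows.

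In a unichain model, $g^d$ and $g^*$ are constant vectors, so the bound holds everywhere. There are finitely many rules, so a sufficiently small loss is zero. This bounds $H(\tau)$. □

### 3.3 A matching lower bound

**Example 1.** Fix $p\ge2$, $r\in\{0,\dots,p-1\}$, $\lambda\in(0,1)$ and $\beta\in(p/2,p)$. The states are the residues modulo $p$. The action *go* moves from $i$ to $i+1$. It costs $p$ if $i=r$, and 0 otherwise.

State 0 has a second action, *hesitate*. With probability $\lambda$ it acts as *go*, with the same cost. Otherwise it stays at 0 and pays $\beta$. Both decision rules are irreducible. Always going has average cost $g^*=1$, while hesitating has average cost
$$g'=\frac{\lambda p+(1-\lambda)\beta}{\lambda p+1-\lambda}>1.$$

**Theorem 2.** *In Example 1, $u_{n,\tau}=g'$ whenever*
$$n\equiv r+1\pmod p\qquad\text{and}\qquad 1-\tau<\frac{(1-\lambda)(p-\beta)}{2p}\cdot\frac{\lambda^n}{n}.$$
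*In particular, $H(\tau)$ has exact order $\log\frac1{1-\tau}$ as $\tau\to1$. The ratio $g'/g^*$ tends to $p$ as $\lambda\to0$ and $\beta\to p$.*

*Proof.* Let $W_n=(T^n0)(0)$, with $W_n=0$ for $n\le0$. In the untransformed problem of horizon $n$, the values of *go* and *hesitate* at state 0 are respectively
$$M_n=p\,\mathbf 1\{n>r\}+W_{n-p}\qquad\text{and}\qquad\lambda M_n+(1-\lambda)(\beta+W_{n-1}).$$
We have $W_n=0$ for $n\le r$. For $n=r+kp+j$, with $k\ge0$ and $1\le j\le p$, induction gives
$$W_n=\begin{cases}kp+\beta+\lambda^{k+1}(p-\beta),&j=1,\\ (k+1)p,&j\ge2.\end{cases}$$
Indeed, if $j=1$, then $W_{n-1}=kp$ and $M_n=kp+\beta+\lambda^k(p-\beta)$. So *hesitate* wins by $(1-\lambda)\lambda^k(p-\beta)$. If $j\ge2$, then $M_n=(k+1)p<kp+2\beta\le\beta+W_{n-1}$, and *go* wins.

By (2), replacing $T^{n-1}0$ with $x_{n-1}$ changes the difference between the two actions by at most $2np\varepsilon$. Under the stated conditions, *hesitate* is still the unique minimizer. This bounds $H(\tau)$ from below, and Theorem 1 bounds it from above. □

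**Remark 1.** In this example, $W_n-W_{n-1}\ge\beta$ for $n\equiv r+1$. By (2), at these horizons, $\Delta_{n-1}(0)-g^*\ge\beta-1-2np\varepsilon$. The residual thus remains large for order $1/(1-\tau)$ steps, exponentially longer than the policy remains suboptimal.

## 4 Convergence for general models

### 4.1 The loss caused by periodicity

The following estimates are proved in the Appendix. Note that $\rho_1=\sigma_1=1$.

**Lemma 2.** *Let $p\ge2$ and $\gamma_p=1-\cos(2\pi/p)$. The functions $\rho_p$ and $\sigma_p$ are nonincreasing, and*
$$e^{-\gamma_pt}\le\rho_p(t)-1\le(p-1)e^{-\gamma_pt}.$$
*For $1\le k\le n$, we have $|\sigma_p(k)-\rho_p(n\varepsilon)|\le C(n-k+1)/k$.*

**Theorem 3.** *In any model with nonnegative costs, for $n\ge2$ and $1/2\le\tau\le1$,*
$$u_{n,\tau}\le\max_i\rho_{p_i}\big(n(1-\tau)\big)\,g^*+C\,\frac{\log n}{n}.$$
*In particular, **RH** satisfies $\limsup_n u_{n,1}\le(\max_ip_i)\,g^*$. For $\tau<1$, we have $H(\tau)\le C/(1-\tau)$.*

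*Proof.* Let $m\ge n_0$ and $n\ge3m+1$. We have $\Delta_k=g^*+(y_{k+1}-y_k)/\tau$. On $R^*$, it follows that
$$\Delta_{k+1}=\Pi_\tau\Delta_k+(\xi_k-\xi_{k+1})/\tau,\qquad \mu_i\Delta_m=\mu_ig^*-\mu_i\xi_m/\tau\le\mu_ig^*.$$
By Proposition 1a), $\Delta_k\le\Pi_\tau^{k-m}\Delta_m+C\theta^m$ on $R^*$ for $k\ge m$.

Put $\sigma=\max_i\sigma_{p_i}(n-1-2m)$. Recall that $0\le\Delta_m\le\|c\|$ and that $g^*$ is constant on each $R_i$. The second estimate in (6) then gives
$$\Delta_k\le\sigma g^*+C_3\theta^m\quad\text{on }R^*,\qquad k\ge n-1-m.$$

Set $D_k=\Delta_k-\sigma g^*-C_3\theta^m$ on all of $S$. For $k\ge n-1-m$, we have $D_{k+1}\le Q_kD_k$. On $R^*$ this is the last display. Outside $R^*$ it follows from (1), because $d_{k+1}$ is conserving. Lemma 1b) gives $D_{n-1}\le C\theta^m$, and hence
$$u_{n,\tau}=P_{d_n}^*\Delta_{n-1}\le\sigma g^*+C\theta^m.$$

For large $n$, choose $m$ of order $\log n$ with $\theta^m\le1/n$, and apply Lemma 2. The remaining horizons are absorbed in $C$. The bound on $H(\tau)$ follows from Lemma 2 and the finiteness of the set of rules. □

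The order $1/(1-\tau)$ in this upper bound is also what the residual estimates of [7] give. We show next that both this order and the factor $\rho_p$ are sharp.

### 4.2 A matching lower bound

**Example 2.** Fix $p\ge2$, $t\ge0$ and $1<\beta<\rho_p(t)$. Choose
$$\rho_p(t)>\beta_1>\beta_2>\dots>\beta_p=\beta.$$
Take an uncontrolled cycle $0\to1\to\dots\to p-1\to0$, with cost $p$ at state 0 and cost 0 elsewhere. Add states $s_1,\dots,s_p$, and write $s_0=0$. At $s_i$, for $i\ge1$, one may *go* to $s_{i-1}$ at cost 1, or *wait* at $s_i$ at cost $\beta_i$.

The model is deterministic and $g^*=1$. Its only optimal rule is to go everywhere. This rule is unichain, with period $p$.

**Theorem 4.** *In Example 2, there is an $n_1$ such that $u_{n,\tau}(s_p)\ge\beta$ for all $n\ge n_1$ and all $\tau$ with $n(1-\tau)\le t$.*

*Proof.* It suffices to show that $d_n$ waits at some $s_i$. Let $K\ge p$ be a constant, chosen below. Put $x=x_{n-1-K}$ and $f(k)=(T^kx)(0)$. On the cycle, $T$ is affine and $\Delta_m=\Pi_\tau^mc$. Therefore
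$$f(k+1)-f(k)=p\Pr[\mathrm{Bin}(n-1-K,\tau)+k\equiv0\pmod p].$$
Choose $i\in\{1,\dots,p\}$ so that this is largest at $k=K-i$. By Lemma 2, for large $n$,
$$f(K+1-i)-f(K-i)=\sigma_p(n-1-K)\ge\rho_p(t)-C/n. \tag{14}$$

Consider the untransformed problem from $s_i$, with horizon $K+1$ and terminal cost $x$. A path which does not reach the cycle costs at least $(K+2-p)\beta+\min x$. The path without waiting costs at most $K+1+p+\max x$. By Lemma 1, $\max x-\min x\le4\|h\|$. Since $\beta>1$, we can fix $K$, independently of $n$ and $\tau$, so that the path without waiting beats every path which does not reach the cycle.

A path which reaches the cycle after $j$ waits costs $i+f(K+1-i-j)$ plus its waiting charges. Suppose such a path begins with *go*.

- If $j=0$, inserting one initial wait saves at least $\rho_p(t)-\beta_1-C/n$, by (14).
- If $j\ge1$, then $i\ge2$, and moving all the waits to $s_i$ saves at least $\beta_{i-1}-\beta_i$.

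For large $n$, *wait* therefore beats *go* in $T(T^Kx)(s_i)$ by a fixed positive amount. By (2), $\|x_{n-1}-T^Kx\|\le Kpt/n$. Hence $d_n$ waits at $s_i$ for all large $n$. □

Taking $t>0$ shows that $H(\tau)$ can have order $1/(1-\tau)$. Taking $t=0$ shows that **RH** can lose a factor arbitrarily close to $p$ at every large horizon.

**Remark 2.** Example 2 can be made communicating by adding an action from 0 to $s_p$. If its cost is large enough, it belongs to no optimal rule. It is also never selected, because $\max x_n-\min x_n$ is bounded. Theorem 4 is unchanged.

## 5 On the choice of the parameter

**Corollary 1.** *Let $\tau_n\in[1/2,1]$ be the parameter used with horizon $n$.*

*a) $u_{n,\tau_n}\to g^*$ in every unichain model if and only if $(1-\tau_n)^{1/n}\to1$.*

*b) $u_{n,\tau_n}\to g^*$ in every model if and only if $n(1-\tau_n)\to\infty$.*

*Proof.* Sufficiency follows from Theorem 1 for a), and from Theorem 3 and Lemma 2 for b).

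If the condition in a) fails, there is $\lambda'\in(0,1)$ such that $1-\tau_n\le(\lambda')^n$ for infinitely many $n$ of the same parity. Apply Theorem 2 with $p=2$, the corresponding $r$, and $\lambda\in(\lambda',1)$.

If the condition in b) fails, then $n(1-\tau_n)\le t$ for some $t$ and infinitely many $n$. Since $\rho_2(t)>1$, Theorem 4 applies. □

In Examples 1 and 2, **RH** itself fails. One might expect a weak transformation to be harmless when **RH** already works. The next example shows otherwise.

**Example 3.** Take the cycle $0\to1\to2\to0$, with costs $1,2,0$. From a fourth state $s$, one may move to 0 or to 1 at cost 1, or wait at cost $11/10$. A rule is optimal exactly when it does not wait.

**Theorem 5.** *In Example 3, $H(1)=1$, but $H(\tau)>1/(1-\tau)$ for all $\tau<1$ close enough to 1.*

*Proof.* Congruences are modulo 3. For $i\in\{0,1\}$, we have $(T^k0)(i)=k+\mathbf 1\{k+i\equiv2\}$. The smaller of these two values is $k$. By induction, $(T^k0)(s)=k$, and **RH** never waits.

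For the transformed model, binomial averaging on the cycle gives
$$x_k(i)=k\tau+\Pr[\mathrm{Bin}(k,\varepsilon)\equiv k+i-2]\qquad(i=0,1).$$
Let $E_k=1+\min\{x_k(0),x_k(1)\}$ be the value of leaving $s$. Since $x_k(s)\le Tx_{k-1}(s)\le E_{k-1}$, the rule $d_{k+1}$ waits whenever $E_k-E_{k-1}>11/10$.

Choose $k\equiv2$ with $1/\varepsilon\le k<1/\varepsilon+3$, and let $\varepsilon\to0$. With $q_j=\Pr[X_1\equiv j]$, the Poisson limit gives
$$E_k-E_{k-1}\longrightarrow1+\min(q_0,q_1)-\min(q_2,q_0).$$
We have $q_0>\frac76e^{-1}>0.42$ and $q_1>e^{-1}>0.36$, so $q_2<0.22$. The limit exceeds $1.14$. □

## 6 Conclusions

Conditions 3 and 4 of [2] require unichain aperiodic matrices, for the optimal policies and for all stationary policies respectively. Both give geometric convergence. When aperiodicity is dropped and then restored by a weak transformation, the two conditions separate. The worst-case horizon has order $\log(1/(1-\tau))$ if all policies are unichain, and order $1/(1-\tau)$ if only the optimal ones are required to be.

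For nonnegative costs, the limiting ratio in Theorem 3 depends only on the optimal periods and on $n(1-\tau)$, and it cannot be lowered. The constants $C$ and $\theta$, however, depend on the model and are not explicit, so these results do not provide a stopping rule. We also leave open which intermediate growth rates of $H(\tau)$ occur in individual multichain models.

## References

[1] R. Cominetti, J. A. Soto and J. Vaisman, "On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis", *Israel J. Math.*, **199**, 757–772, 2014.

[2] E. Della Vecchia, S. Di Marco and A. Jean-Marie, "Illustrated review of convergence conditions of the value iteration algorithm and the rolling horizon procedure for average-cost MDPs", INRIA Research Report 7710, 2011.

[3] A. Federgruen and P. J. Schweitzer, "Discounted and undiscounted value-iteration in Markov decision problems: a survey", Report BW 78/77, Mathematisch Centrum, Amsterdam, 1977.

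[4] O. Hernández-Lerma and J. B. Lasserre, "Error bounds for rolling horizon policies in discrete-time Markov control processes", *IEEE Trans. Automat. Control*, **35**, 1118–1124, 1990.

[5] A. J. Hoffman, "On approximate solutions of systems of linear inequalities", *J. Res. Nat. Bur. Standards*, **49**, 263–265, 1952.

[6] E. Lanery, "Étude asymptotique des systèmes markoviens à commande", *Rev. Française Informat. Recherche Opérationnelle*, **1**, 3–56, 1967.

[7] J. Lee and E. K. Ryu, "Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes", arXiv:2504.09913, 2025.

[8] Z.-Q. Luo and P. Tseng, "Error bounds and convergence analysis of feasible descent methods: a general approach", *Ann. Oper. Res.*, **46**, 157–178, 1993.

[9] M. A. Müller and L. Grüne, "Economic model predictive control without terminal constraints for optimal periodic behavior", *Automatica*, **70**, 128–139, 2016.

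[10] M. L. Puterman, *Markov Decision Processes*, Wiley, 1994.

[11] P. J. Schweitzer, "Iterative solution of the functional equations of undiscounted Markov renewal programming", *J. Math. Anal. Appl.*, **34**, 495–501, 1971.

[12] P. J. Schweitzer and A. Federgruen, "The asymptotic behavior of undiscounted value iteration in Markov decision problems", *Math. Oper. Res.*, **2**, 360–381, 1977.

[13] P. J. Schweitzer and A. Federgruen, "Geometric convergence of value-iteration in multichain Markov decision problems", *Adv. Appl. Probab.*, **11**, 188–217, 1979.

[14] L. Schwenkel, A. Hadorn, M. A. Müller and F. Allgöwer, "Linearly discounted economic MPC without terminal conditions for periodic optimal operation", arXiv:2205.03118, 2022.

[15] M. Zurek and Y. Chen, "Optimal model-free learning in average-reward MDPs via Bellman sharpness", arXiv:2612.02786, 2026.

## Appendix

*Proof of Lemma 2.* Convolution with a probability law does not increase the largest atom of a law. This gives the monotonicity.

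For an integer random variable $X$,
$$p\Pr[X\equiv j\pmod p]=\sum_{z^p=1}z^{-j}\,\mathbb Ez^X. \tag{15}$$
Since $\mathbb Ez^{X_t}=e^{t(z-1)}$, the upper bound on $\rho_p$ follows.

For the lower bound, let $a_j=\rho_p(t)/p-\Pr[X_t\equiv j\pmod p]\ge0$, and take $z=e^{2\pi i/p}$. Then
$$\rho_p(t)-1=\sum_{j=0}^{p-1}a_j\ge\Big|\sum_{j=0}^{p-1}a_jz^j\Big|=e^{-\gamma_pt}.$$

The value $\sigma_p(k)$ is unchanged if $\mathrm{Bin}(k,\tau)$ is replaced by $\mathrm{Bin}(k,\varepsilon)$. For a $p$-th root of unity $z\ne1$, put $A=1+\varepsilon(z-1)$ and $B=e^{\varepsilon(z-1)}$. We have $|A|^2=1-2\varepsilon\tau(1-\operatorname{Re}z)$, so both $|A|$ and $|B|$ are at most $e^{-\gamma_p\varepsilon/2}$. Also $|A-B|\le2\varepsilon^2$ and $|1-B|\le2\varepsilon$. Therefore
$$|A^k-B^n|\le2\big(k\varepsilon^2+(n-k)\varepsilon\big)e^{-\gamma_p\varepsilon(k-1)/2}\le C\,\frac{n-k+1}{k}.$$
Summing over $z$ in (15) proves the last assertion. □
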